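# A Short Proof of Mean-Square Exponential Stabilization for the Linearized Mixed-Autonomy Traffic PDE System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Yu, Auriol and Pereira studied a linearized model of congested two-class traffic in which the spacing of autonomous vehicles is a finite Markov chain with bounded rates. Their main theorem states that the nominal backstepping controller gives mean-square exponential stability if the mean distance between the spacing and its nominal value stays below a positive threshold. We give a short, self-contained proof. The backstepping kernels of each mode are a matrix exponential, and using them confines the parameter mismatch to one boundary value. One energy estimate and a Poisson bound on the number of jumps then suffice. Our threshold is proportional to the smallest peak probability of a reachable mode, a factor absent from the threshold computed in the original proof. A two-mode traffic example shows that this factor cannot be removed in general.

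## 1 Introduction

Ramp metering can damp stop-and-go waves on a congested freeway. For two vehicle classes, Burkhardt, Yu and Krstic [3] designed such a boundary controller by backstepping. Zhang, Yu, Auriol and Pereira [13] took the two classes to be Human-driven Vehicles (HVs) and Autonomous Vehicles (AVs), and let the spacing of the AVs jump at random. Their Theorem 2 asserts that the controller designed for a nominal spacing remains stabilizing in mean square when the spacing is close to nominal on average.

Several related problems have been studied. Prieur, Girard and Witrant [9] analyzed switched hyperbolic systems with Lyapunov functionals. Kong and Bresch-Pietri [6] treated a random input delay with a narrow range. Auriol, Pereira and Kulcsár [1] used closeness on average for two coupled equations, and [13] follows their approach. It applies the nominal kernels in every mode, estimates four in-domain error terms, and then uses the infinitesimal generator, the Kolmogorov equations and Dynkin's formula.

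The closest simplification we know of is due to Zhang, Cao, Yu and Liu [12]. They use a common Lyapunov functional for a diagonal $2\times2$ system with input delay, assuming that every mode is close to nominal. The in-domain errors are still estimated one by one. Their result does not cover the traffic model, whose Riemann variables jump with the mode.

In this paper, we prove the theorem of [13] from three observations.

1. The upstream wave does not appear in the source terms, so the kernels are explicit.
2. If each mode is analyzed with its own kernels, there is no in-domain error. The controller still uses the nominal kernels.
3. A bound on the mean distance at all times bounds the distance of every reachable mode.

The last step is the multiple Lyapunov function argument of Chatterjee and Liberzon [4, Lemmas 3.4 and 3.5], a random counterpart of average dwell time [5]. The exponential weights are standard [2,12]. Explicit kernels for other systems appear in [11], and the dependence of kernels on parameters is used to study robustness in [7].

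The statement in [13] does not say what the threshold depends on, but its proof gives a value that depends on the transition rates only through their upper bound. We prove the statement with a threshold that depends on the rates and the initial distribution. We do not recover the uniform value, and we show that no such value exists in general.

Section 2 recalls the model. Section 3 gives the controller and states the theorem, which is proved in Section 4. Section 5 contains the example and is not needed for the proof. Section 6 concludes.

## 2 Stochastic mixed-autonomy traffic model

### 2.1 Linearized model with stochastic spacing

The index $m=1$ refers to HVs and $m=2$ to AVs. Their impact areas are $a_1$ and $a_2$, where $a_2$ is an affine function of the AV spacing $s$. The fundamental diagram is

$$V_{e,m}=V_m\Big(1-\big(AO/\overline{AO}_m\big)^{\gamma_m}\Big),\qquad AO=\frac{a_1\rho_1+a_2\rho_2}{W},$$

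with positive parameters. At the equilibrium densities $\rho_1^*,\rho_2^*>0$, put $v_m=V_{e,m}$ and $b_{mn}=-\partial V_{e,m}/\partial\rho_n>0$. These are smooth in $s$, and the matrix $(b_{mn})$ has rank one.

For a fixed $s$, the deviation $z=(\tilde\rho_1,\tilde v_1,\tilde\rho_2,\tilde v_2)^{\mathsf T}$ satisfies, on $[0,L]$,

$$\partial_t\tilde\rho_m+\partial_x(v_m\tilde\rho_m+\rho_m^*\tilde v_m)=0,\qquad \partial_ty_m+v_m\partial_xy_m=-y_m/\iota_m. \tag{1}$$

Here $y_m=\tilde v_m+b_{m1}\tilde\rho_1+b_{m2}\tilde\rho_2$, and $\iota_m>0$ is a relaxation time. In matrix form, and with the boundary conditions, the system is

$$z_t+M_sz_x=J_sz,\qquad z(0,t)\in\mathbb Rh,\qquad c_sz(L,t)=U(t), \tag{2}$$

where

$$J_sz=-(0,\,y_1/\iota_1,\,0,\,y_2/\iota_2)^{\mathsf T},\quad h=(0,\rho_2^*,0,-\rho_1^*)^{\mathsf T},\quad c_s=(v_1,\rho_1^*,v_2,\rho_2^*).$$

The condition at $x=0$ stands for the three equations $\tilde\rho_1=\tilde\rho_2=c_sz=0$. This is system (17)–(19) of [13]. We write $\|\cdot\|$ for the $L^2(0,L)$ norm.

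The spacing $s(t)$ is a right-continuous Markov chain on $\{s^1,\dots,s^r\}$ with transition rates $0\le\tau_{ij}(t)\le\tau^\star$. Its initial distribution is arbitrary and may be concentrated on one mode. The state $z$ is not reset at jumps. We set

$$p_j=\sup_{t\ge0}\mathbb P\big(s(t)=s^j\big),\qquad p=\min\{p_j:\ p_j>0\}. \tag{3}$$

The number $p$ is positive for every chain. It is determined by the rates and the initial distribution, and does not depend on the values $s^j$.

### 2.2 Riemann coordinates

The nominal spacing $s^0$ need not be one of the modes. A subscript $0$ means evaluation at $s^0$. The following conditions are those under which the controller of [13] is defined.

**Standing assumption.** At $s=s^0$, the traffic is congested: $v_1,v_2>0$, and $M_s$ has a negative eigenvalue. Moreover, $M_s$ is diagonalizable, and the boundary conditions in (2) can be solved for the incoming Riemann variables.

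In the variables $(\tilde\rho_1,\tilde\rho_2,y_1,y_2)$, the matrix $M_s$ becomes

$$\begin{pmatrix}\operatorname{diag}(v_m)-(\rho_m^*b_{mn})&\operatorname{diag}(\rho_m^*)\\0&\operatorname{diag}(v_m)\end{pmatrix}.$$

Its eigenvalues are $\lambda_1=v_1$, $\lambda_2=v_2$ and the roots $\lambda_3>\lambda_4$ of

$$(v_1-\lambda)(v_2-\lambda)-\rho_1^*b_{11}(v_2-\lambda)-\rho_2^*b_{22}(v_1-\lambda). \tag{4}$$

If $v_1=v_2$, this value is a triple eigenvalue while $M_s-v_1I$ has rank two, so $M_s$ is not diagonalizable. Hence $v_1\ne v_2$ at $s^0$, and the signs of (4) at $v_1$ and $v_2$ give

$$\lambda_4<\min(v_1,v_2)<\lambda_3<\max(v_1,v_2).$$

The eigenvalues are therefore simple. We fix a compact interval $\mathcal I$ centered at $s^0$ on which the standing assumption persists, and a smooth eigenvector matrix $\Phi_s=(\phi_1,\dots,\phi_4)$ on $\mathcal I$.

By (1), the linear form $y_m$ is a left eigenvector of $M_s$ for $v_m\neq\lambda_4$. It thus vanishes on $\phi_4$, and so

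$$J_s\phi_4=0.$$

Let $w=(w^+,w^-)=\Phi_s^{-1}z\in\mathbb R^3\times\mathbb R$, $\Lambda=\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3)$ and $\mu=-\lambda_4$. Since $J_s\phi_4=0$, no source term contains $w^-$, and (2) reads

$$w^+_t+\Lambda w^+_x=\Sigma w^+,\qquad w^-_t-\mu w^-_x=\sigma w^+, \tag{5}$$

$$w^+(0)=Qw^-(0),\qquad w^-(L)=Rw^+(L)+U/\kappa. \tag{6}$$

Here $\kappa=c_s\phi_4\ne0$. All coefficients are independent of $x$ and smooth in $s\in\mathcal I$. We omit their index $s$ when it is clear.

## 3 Nominal backstepping controller and mean-square exponential stabilization

### 3.1 Backstepping transformation

Write $(f*u)(x)=\int_0^xf(x-\xi)u(\xi)\,d\xi$. For $s\in\mathcal I$, put $H=(\Lambda+\mu I)^{-1}$ and

$$k(x)=-\sigma H\exp\!\big(x(\Sigma+\mu^{-1}\Lambda Q\sigma)H\big),\qquad n(x)=\mu^{-1}k(x)\Lambda Q, \tag{7}$$

$$\beta=w^--k*w^+-n*w^-. \tag{8}$$

A dot will denote the derivative in the direction $\dot z=-M_sz_x+J_sz$.

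**Lemma 1.** *If $s\in\mathcal I$, $z\in H^1(0,L)^4$ and $z(0)\in\mathbb Rh$, then $\dot\beta=\mu\beta_x$ and $w^+(0)=Q\beta(0)$.*

**Proof.** The second identity holds because $\beta(0)=w^-(0)$. For the first, use (5) and
$$(f*u)_x=f(0)u+f'*u=f(x)u(0)+f*u_x$$
to obtain

$$\begin{aligned}\dot\beta-\mu\beta_x={}&\big[\sigma+k(0)(\Lambda+\mu I)\big]w^++\big[\mu n-k\Lambda Q\big]w^-(0)\\&+\big[k'(\Lambda+\mu I)-k\Sigma-n\sigma\big]*w^+.\end{aligned}$$

Each bracket vanishes by (7). ∎

### 3.2 Nominal control law

The backstepping feedback designed for the spacing $s$ is

$$F_sz=\kappa\big(-Rw^++k*w^++n*w^-\big)(L).$$

By (6) and (8), an arbitrary input $U$ gives

$$\kappa\,\beta(L)=U-F_sz. \tag{9}$$

Let us check that $F_0$ is the controller of [13]. Up to the order of the components, that paper uses the variables $T_sz=(Ew^+,w^-)$, where $E(x)=\operatorname{diag}(e^{-\Sigma_{ii}x/\lambda_i})$. Its coupling matrices are then
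$$\Sigma^{++}=E(\Sigma-\operatorname{diag}\Sigma)E^{-1},\qquad \Sigma^{+-}=0,\qquad \Sigma^{-+}=\sigma E^{-1},$$
and its kernel equations (44)–(47) become

$$\begin{aligned}\mu K_x-K_\xi\Lambda&=K\Sigma^{++}(\xi)+N\Sigma^{-+}(\xi),& N_x+N_\xi&=0,\\ K(x,x)(\Lambda+\mu I)&=-\Sigma^{-+}(x),& \mu N(x,0)&=K(x,0)\Lambda Q.\end{aligned}$$

By (7), they are solved by $K=k(x-\xi)E(\xi)^{-1}$ and $N=n(x-\xi)$. There is no other bounded solution. Indeed, if $d(x)$ is the supremum over $\xi$ of the norm of the difference of two solutions, integration along characteristics gives $d(x)\le C\int_0^xd$, so $d=0$.

The control law (53) of [13] is written in Riemann variables. These are computed with $T_0$ in equation (29) of that paper, and with the transformation of the current mode in its Section 4. We cover both implementations by setting $U=G_{s(t)}z$, where

$$\text{(I)}\quad G_s=F_0,\qquad\text{or}\qquad\text{(II)}\quad G_s=\frac{\kappa_s}{\kappa_0}\,F_0T_0^{-1}T_s. \tag{10}$$

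Both $F_sz$ and $G_sz$ have the form $f_sz(L)+\int_0^Lg_s(\xi)z(\xi)\,d\xi$, with coefficients smooth in $(s,\xi)$. They coincide at $s=s^0$. Hence

$$|G_sz-F_sz|\le C\,|s-s^0|\,\big(|z(L)|+\|z\|\big),\qquad s\in\mathcal I. \tag{11}$$

In mode $s$, the closed loop is described by the operator $\mathcal A_sz=-M_sz_x+J_sz$ with domain

$$D(\mathcal A_s)=\{z\in H^1(0,L)^4:\ z(0)\in\mathbb Rh,\ c_sz(L)=G_sz\}.$$

A solution of the stochastic system is a continuous $L^2$-valued path that is a mild solution of $\dot z=\mathcal A_{s(t)}z$ between jumps.

### 3.3 Mean-square exponential stabilization

**Theorem 2.** *Under the standing assumption, and for either implementation in (10), there are constants $\epsilon_0,\varsigma,\zeta>0$, independent of the Markov chain, with the following property. Let $p$ be given by (3), and suppose that*

$$\mathbb E\,|s(t)-s^0|\le\epsilon^\star:=\frac{\epsilon_0\,p}{1+r\tau^\star}\qquad\text{for all }t\ge0. \tag{12}$$

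*Then, for every $z(\cdot,0)\in L^2(0,L)^4$, the closed-loop system (2), (10) almost surely has a unique solution, and*

$$\mathbb E\big[\|z(\cdot,t)\|^2\,\big|\,s(0)\big]\le\varsigma\,e^{-\zeta t}\,\|z(\cdot,0)\|^2,\qquad t\ge0.$$

**Remark 3.** Since $\epsilon^\star>0$ for every chain, this gives [13, Theorem 2]. The chain need not be homogeneous or irreducible, and $\epsilon^\star$ does not depend on the values $s^j$. If the mean bound is required for every deterministic initial mode, then $p$ may be replaced by $1$, because (18) below follows by taking $t=0$.

## 4 Lyapunov analysis

Let $2\eta>0$ be a lower bound for $\lambda_1,\lambda_2,\lambda_3,\mu$ on $\mathcal I$. Fix constants $\nu$ and $\alpha>0$ such that $\nu\ge1+|\Sigma|/\eta$ and $\alpha\mu\ge Q^{\mathsf T}\Lambda Q$ on $\mathcal I$. Define

$$\mathcal V_s(z)=\int_0^L\big(e^{-\nu x}|w^+|^2+\alpha e^{x}\beta^2\big)\,dx,$$

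where $w^+$ and $\beta$ are computed with the coefficients of mode $s$.

The map $z\mapsto(w^+,\beta)$ is boundedly invertible on $L^2$, since (8) is a Volterra transformation. By (7), it is Lipschitz in $s$ in operator norm. As $\mathcal I$ is compact, there is $C_1\geq 1$ such that, for all $s,s'\in\mathcal I$,

$$C_1^{-1}\|z\|^2\le\mathcal V_s(z)\le C_1\|z\|^2, \tag{13}$$

$$\mathcal V_{s'}(z)\le\big(1+C_1|s-s'|\big)\mathcal V_s(z). \tag{14}$$

### 4.1 Decay in a fixed mode

We use the Lumer–Phillips theorem in the following form [8, Chapter 1, Theorems 4.3 and 4.6]. If a linear operator $\mathcal B$ on a Hilbert space satisfies $\langle\mathcal Bz,z\rangle\le0$ on its domain and $I-\mathcal B$ is onto, then $\mathcal B$ generates a strongly continuous contraction semigroup.

**Lemma 4.** *There is $\epsilon_1>0$ such that, if $|s-s^0|\le\epsilon_1$, then $s\in\mathcal I$ and $\mathcal A_s$ generates a strongly continuous semigroup $S_s$ with*

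$$\mathcal V_s(S_s(t)z)\le e^{-\eta t}\,\mathcal V_s(z). \tag{15}$$

**Proof.** Let $s\in\mathcal I$ and $z\in D(\mathcal A_s)$. By (5), Lemma 1 and integration by parts,

$$\begin{aligned}\dot{\mathcal V}_s={}&\Big[\alpha\mu e^x\beta^2-e^{-\nu x}(w^+)^{\mathsf T}\Lambda w^+\Big]_0^L\\&-\int_0^L\Big(e^{-\nu x}(w^+)^{\mathsf T}(\nu\Lambda-2\Sigma)w^++\alpha\mu e^x\beta^2\Big)dx.\end{aligned}$$

The contribution of $x=0$ is $(Q^{\mathsf T}\Lambda Q-\alpha\mu)\beta(0)^2\le0$. The choice of $\nu$ then gives

$$\dot{\mathcal V}_s\le-2\eta\mathcal V_s-2\eta e^{-\nu L}|w^+(L)|^2+\alpha\mu e^L\beta(L)^2. \tag{16}$$

Below, $C$ denotes constants independent of $s$ and $z$. By (8), we have $|z(L)|\le C(|w^+(L)|+|\beta(L)|+\|z\|)$. Thus (9) and (11) yield

$$|\beta(L)|\le C|s-s^0|\big(|w^+(L)|+|\beta(L)|+\|z\|\big). \tag{17}$$

For $|s-s^0|\le\epsilon_1$ with $\epsilon_1$ small, we absorb $|\beta(L)|$ on the left and use (13) to get
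$$\beta(L)^2\le C\epsilon_1^2\big(|w^+(L)|^2+\mathcal V_s\big).$$
After decreasing $\epsilon_1$, (16) gives $\dot{\mathcal V}_s\le-\eta\mathcal V_s$. In other words, $\mathcal B=\mathcal A_s+\eta/2$ is dissipative for the inner product defined by $\mathcal V_s$.

For $f\in L^2$, the equation $z-\mathcal Bz=f$ is a linear ODE in $x$, since $M_s$ is invertible. Its $H^1$ solutions form a four-dimensional affine space, on which the domain imposes four linear conditions. By dissipativity, the homogeneous problem has only the zero solution, so these conditions can always be met. Hence $I-\mathcal B$ is onto, and the Lumer–Phillips theorem gives (15). ∎

### 4.2 Proof of Theorem 2

Set $\epsilon_0=\min\{\epsilon_1,\eta/(4C_1)\}$ and $\delta=\epsilon_0/(1+r\tau^\star)$. By (12), we have $\mathbb P(s(t)=s^j)\,|s^j-s^0|\le p\delta$ for all $j$ and $t$. Taking the supremum over $t$ gives

$$|s^j-s^0|\le\delta\qquad\text{whenever }p_j>0. \tag{18}$$

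Almost surely, a mode with $p_j=0$ is not occupied at any rational time, and hence is never occupied, by right-continuity.

The total jump rate is at most $r\tau^\star$. We may therefore realize the chain by uniformization [10]. Take a Poisson process $\Pi_t$ of rate $r\tau^\star$, independent of $s(0)$. At each of its points $t$, move from $i$ to $j\neq i$ with probability $\tau_{ij}(t)/(r\tau^\star)$, and otherwise stay at $i$. The resulting chain has the rates $\tau_{ij}(t)$ and makes at most $\Pi_t$ jumps in $[0,t]$.

By (18) and Lemma 4, the unique solution is obtained by composing the semigroups of the successive modes. Applying (15) between jumps and (14) at jumps, we get

$$\mathcal V_{s(t)}(z(\cdot,t))\le e^{-\eta t}(1+2C_1\delta)^{\Pi_t}\,\mathcal V_{s(0)}(z(\cdot,0)).$$

Finally,

$$\mathbb E\,(1+2C_1\delta)^{\Pi_t}=e^{2C_1\delta r\tau^\star t}\le e^{\eta t/2}.$$

With (13), the theorem follows for $\varsigma=C_1^2$ and $\zeta=\eta/2$. ∎

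## 5 An example: the factor $p$ is needed

**Proposition 5.** *For implementation (I), and for implementation (II) with the eigenvectors normalized as below, there are a traffic model and a number $\tau^\star>0$ with the following properties.*

1. *The standing assumption holds at every $s\in[s^0,s^0+1]$.*
2. *For $\theta\in(0,1]$, let the chain start at $s^0$, jump to $s^0+1$ at rate $\theta\tau^\star$, and return at rate $\tau^\star$. Then $p=\theta/(1+\theta)$, and $\mathbb E|s(t)-s^0|\le p$ for all $t$.*
3. *For each of these chains, the closed loop is well posed, and $\mathbb E\|z(\cdot,t)\|^2\to\infty$ for some initial state.*

**Proof.** Item 2 follows from
$$\mathbb P(s(t)=s^0+1)=\frac{\theta}{1+\theta}\big(1-e^{-(1+\theta)\tau^\star t}\big).$$
We construct a model whose second mode is unstable in closed loop.

*Configuration.* In dimensionless units, take $L=\rho_1^*=\rho_2^*=a_1=\gamma_1=\gamma_2=1$, $\iota_1=\iota_2=\iota$, and

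$$V_1=W\overline{AO}_1=5+g,\qquad V_2=W\overline{AO}_2=5,\qquad a_2=a:=2+s-s^0.$$

We will choose $g>0$ small and then $\iota$ large. The subscripts $0$ and $1$ on $c,\kappa,\ell,G,\mathcal A,S$ refer to $a=2$ and $a=3$. We have $v_2=4-a$, $v_1=v_2+g$, and

$$M_s=\begin{pmatrix}v_1&1&0&0\\0&v_1-1&ag&-a\\0&0&v_2&1\\-g&-1&0&v_2-a\end{pmatrix}.$$

Normalize $\phi_2$ and $\phi_4$ by $\tilde\rho_1+a\tilde\rho_2=1$, and normalize $\phi_1,\phi_3$ smoothly in any way. Then

$$\phi_2=\big(1/g,\,-1,\,(1-1/g)/a,\,0\big)^{\mathsf T}.$$

Let $\ell$ be the left eigenvector for $\lambda_4$ with $\ell\phi_4=1$. This eigenvalue remains simple at $g=0$. Hence, as $g\to0$ and uniformly for $a\in[2,3]$,

$$\mu\to2a-3,\quad \phi_4\to\Big(\tfrac1{1+a},-1,\tfrac1{1+a},-1\Big)^{\mathsf T},\quad \ell\to-\frac{(0,1,0,a)}{1+a},\quad\kappa\to\frac{6-4a}{1+a}.$$

In particular, $\ell h\to(a-1)/(a+1)$. The boundary conditions can be put in the form (6) when $\ell h\ne0$ and $\kappa\ne0$, so item 1 holds for small $g$.

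*An unstable eigenvalue.* From now on, the eigenvectors and the matrices $M,J$ are those of $a=3$. Write $h=\sum_ih_i\phi_i$. Applying the left eigenvectors $y_2$ and $\ell$ gives $h_2=-1$ and $h_4\to1/2$ as $g\to0$.

For $\omega\in\mathbb C$, put $\varphi_\omega(x)=\exp(xM^{-1}(J-\omega I))h$. Every zero of the entire function

$$\chi_\iota(\omega)=c_1\varphi_\omega(1)-G_1\varphi_\omega$$

is an eigenvalue of $\mathcal A_1$. As $\iota\to\infty$ with $g$ fixed, the source terms and the kernels (7) tend to zero, and $E\to I$. Thus, locally uniformly in $\omega$,

$$\chi_\iota(\omega)\to\chi(\omega)=\sum_{i=1}^4h_i\,(B\phi_i)\,e^{-\omega/\lambda_i},$$

where the row vector $B$ is as follows.

- For (I), $B=c_1-c_0+\kappa_0\ell_0$. As $g\to0$, it tends to $(-1,\frac29,-1,\frac49)$. Hence $B\phi_4\to-\frac76$ and $gB\phi_2\to-\frac23$.
- For (II), $B\phi_4=\kappa_1$ and $B\phi_i=c_1\phi_i-(\kappa_1/\kappa_0)\,c_0\phi_i|_{a=2}$ for $i\le3$. Hence, as $g\to0$, $B\phi_4\to-\frac32$ and $gB\phi_2\to\frac23-\frac94\neq0$.

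In both cases, for all small $g$,

$$|h_2B\phi_2|>|h_4B\phi_4|>0. \tag{19}$$

Fix such a $g$ of the form $u(4-u)/(u-3)$, with $u<4$ rational and close to $4$. By (4), $\lambda_4=1-u$, so all four speeds are rational. For a suitable integer $q\ge1$, the function $e^{-\omega/\mu}\chi(\omega)$ is then a polynomial in $Y=e^{-\omega/q}$.

Its constant term is $h_4B\phi_4$. Its leading coefficient is $h_2B\phi_2$, because $\lambda_2$ is the smallest positive speed. By (19), the product of its roots has modulus in $(0,1)$, so some root satisfies $0<|Y|<1$. Thus $\chi$ has a zero with positive real part. By Hurwitz's theorem, so does $\chi_\iota$ for large $\iota$. Fix this $\iota$, call the zero $\omega$, and set $\tau^\star=\operatorname{Re}\omega$.

*Well-posedness.* Since $B\phi_4\ne0$, the closed-loop boundary condition implies $|w^-(1)|\le C(|w^+(1)|+\|w\|)$. Consider the equivalent squared norm
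$$\int_0^1\big(|w^+|^2+\varpi(x)|w^-|^2\big)dx,$$
where $\varpi>0$ is affine, large at $0$ and small at $1$. Integration by parts shows that $\mathcal A_1-C'I$ is dissipative for some $C'$. As in Lemma 4, $\mathcal A_1$ generates a semigroup $S_1$. Lemma 4 itself provides $S_0$.

*Growth in mean square.* The resolvent of $\mathcal A_1$ maps into $H^1$ and is therefore compact. Hence $\omega$ is also an eigenvalue of the dual operator. This gives a bounded complex linear functional $\psi\ne0$ with
$$\psi(S_1(t)z)=e^{\omega t}\psi(z).$$
By strong continuity, we can choose a real initial state $z^0$ and $t_0>0$ such that $|\psi(S_0(t)z^0)|\ge1$ on $[0,t_0]$.

For $t\ge t_0$, consider the event that the chain jumps exactly once in $[0,t]$ and does so before $t_0$. Its probability is at least $(1-e^{-\theta\tau^\star t_0})e^{-\tau^\star t}$. On this event, $|\psi(z(\cdot,t))|\ge e^{\tau^\star(t-t_0)}$. Therefore

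$$\|\psi\|^2\,\mathbb E\|z(\cdot,t)\|^2\ge\big(1-e^{-\theta\tau^\star t_0}\big)\,e^{\tau^\star(t-2t_0)}\to\infty.\qquad∎$$

**Remark 6.** In this example, the model, the modes and $\tau^\star$ are fixed, while $p\to0$ as $\theta\to0$. Any valid threshold must be smaller than $p$, so the linear dependence on $p$ in (12) has the right order. In particular, the threshold computed in [13, Section 4.3] is not valid in general. That argument uses the identity $\mathbb E\big(\sum_jP_{ij}(0,t)L_jV\big)=\mathbb E(LV)$, where $P_{ij}$ are the transition probabilities and $L_jV$ is the generator applied to the functional in mode $j$. This treats the state and the current mode as independent, although both depend on the past of the chain.

## 6 Conclusion

For the linearized congested model, mean-square exponential stability under the nominal backstepping controller follows from explicit kernels, one boundary estimate and a count of the jumps. The same estimate gives well-posedness. The admissible mean deviation is positive for every finite chain with bounded rates. In general it must shrink when a reachable mode becomes rare, because a rare unstable mode can dominate the second moment.
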